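# Linear-Time Algorithm for Two-Stage Linear and Quadratic Programs with Blocks of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection onto the $\ell_{1,\infty}$-norm ball is an instance of a common pattern, in which many low-dimensional subproblems are coupled by a few shared variables or constraints. Exact methods for the general pattern solve all the subproblems many times. We show that this overhead can be removed. Consider a linear or convex quadratic program with integer data, a fixed number of linking variables (or of linking constraints), and $d$ blocks of fixed dimension with at most $m$ inequalities each. We solve it exactly and deterministically in $O(dm)$ arithmetic operations and comparisons. This extends Megiddo's linear-time theorem from one block to any number of blocks. We also show that three stages behave differently. In a decision-tree model with bounded-degree tests on boundedly many constraints, three-stage linear programs with $N$ constraints need $\Omega(N\log\log N)$ tests, unless a constant fraction of the constraints is read in full.

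## 1. Introduction

Large convex programs often consist of small pieces that interact through a few quantities. Scenarios in stochastic programming share a first-stage decision, and groups of features in a sparse model share a budget. The two standard forms are

$$\min_{x,y}\ \sum_{i=1}^d q_i(x,y_i)\quad s.t.\quad A_i\binom{x}{y_i}\le b_i\ \ \forall i, \tag{1}$$

$$\min_{y}\ \sum_{i=1}^d q_i(y_i)\quad s.t.\quad \sum_{i=1}^d C_iy_i=c,\quad A_iy_i\le b_i\ \ \forall i. \tag{2}$$

Here $x,c\in\mathbb R^r$, $y_i\in\mathbb R^s$, each $q_i$ is a convex quadratic (possibly linear), and each $A_i$ has at most $m$ rows. We regard $r$ and $s$ as constants, so the input has $O(dm)$ numbers.

Projection of a $d\times m$ matrix onto the $\ell_{1,\infty}$-norm ball has this shape, with one linking constraint and one clipping level per row. Quattoni et al. (2009) solved it by sorting. Chu et al. (2020) observed that root-finding methods lose time by solving every row exactly at every trial multiplier. Their semismooth Newton method advances the rows and the multiplier together, with $O(dm)$ work in each of at most $O(dm)$ iterations. Condat (2026) recently obtained $O(dm)$ work in total. His argument uses the fact that the clipping level is monotone in the multiplier, so one trial settles a constant fraction of the entries.

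In (1) and (2) there is no such order. As the linking vector moves, a constraint can become active and inactive many times. Linear time is known for a single block (Megiddo, 1984; Clarkson, 1995; Chazelle & Matoušek, 1996) and for special blocks, as in multiple-choice knapsack and some separable quadratic problems (Zemel, 1984; Megiddo & Tamir, 1993). For general blocks, the parametric search of Norton et al. (1992), as developed by Cslovjecsek et al. (2021a;b), solves the linear case with a polylogarithmic overhead whose exponent grows with the dimensions. Those results also cover deeper structures. Data structures for repeated linear programming queries (Chan, 1996) make the evaluations cheaper, but their total cost remains superlinear. To our knowledge, no linear bound was known for general fixed $r$ and $s$.

Our main result (Theorem 2) solves (1) and (2), for integer data, in $O(dm)$ operations. No nondegeneracy or conditioning assumption is needed. Each block keeps a lower and an upper model of its value function, and the models guide a search whose answers may be wrong. A wrong answer forces progress at the unknown optimum, and only $O(dm)$ such progress is possible. Dong et al. (2022) also use inner and outer models to choose which summand to refine, for approximate minimization with oracle calls. Our search adapts parametric search (Megiddo, 1983) and the backtracking walk of Feige et al. (1994).

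Section 2 defines the interface that a block must offer. Section 3 gives the algorithm and its analysis, and Section 4 applies it to (1) and (2). Section 5 proves the three-stage lower bound in a restricted model, and Section 6 concludes.

## 2. Notation and Problem Formulation

We count the operations $+,-,\times,/$ and comparisons at unit cost. Rounding is not used, and we make no claim about bit complexity. Hidden constants depend only on the dimensions. We write $\operatorname{plog}$ for any quantity bounded by a fixed power of $\log m$. By repeating constraints, we may assume that $m$ exceeds any given constant.

We use three deterministic tools in fixed dimension $k$.

**(T1) Approximations** (Matoušek, 1995; Chazelle & Matoušek, 1996). Given $n$ weighted points, one can find in time $n\cdot\mathrm{poly}(1/\eta)$ a sample of size $\mathrm{poly}(1/\eta)$ that estimates, within $\eta$, the relative weight of every Boolean combination of $O(1)$ halfspaces. In particular, a centerpoint of such a sample gives in time $O(n)$ a *deep point*: every closed halfspace containing it contains at least $n/(k+2)$ of $n$ given points.

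**(T2) Partitions** (Matoušek, 1992). There is $\gamma>0$ with the following property. For $2\le\rho\le\sqrt n$, one can split $n$ points in time $O(n\log\rho)$ into classes of size $\Theta(n/\rho)$. Each class lies in a *cell*, a relatively open polytope with $O(1)$ faces. Every hyperplane *crosses* (meets without containing) $O(\rho^{1-\gamma})$ cells. Repeated points can be separated by an extra coordinate that the hyperplanes ignore.

**(T3) Cuttings** (Chazelle, 1993). Given $n$ hyperplanes, a polytope with $O(1)$ facets can be divided in time $O(n)$ into $O(1)$ simplices, the interior of each meeting at most $n/2$ of the hyperplanes.

We will minimize

$$F(x)=q_0(x)+\sum_{i=1}^d f_i(x) \tag{3}$$

over a simplex $X\subset\mathbb R^r$, where $q_0$ is a convex quadratic and each $f_i$ has the following interface.

**Definition 1** A differentiable convex function $f:\mathbb R^r\to\mathbb R$ is *lazy of size $m$* if, after $O(m)$ preprocessing, it has a state and supports *steps*. A step has a query point $\bar x$ and a size $\epsilon\in(0,\epsilon_0]$, where $\epsilon_0$ is a fixed negative power of $\log m$. It reports convex quadratics $g,u$ and then updates the state. We require:

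**(L1)** The tangent of $g$ at $\bar x$ lies below $f$ everywhere, and $f(\bar x)\le u(\bar x)$. Later steps at the same point neither decrease $g(\bar x)$ nor increase $u(\bar x)$.

**(L2)** Call a step *idle for a point $x^*$* if

$$f(x^*)\ge u(\bar x)+\nabla u(\bar x)^\top(x^*-\bar x),\qquad f(x^*)+\nabla f(x^*)^\top(\bar x-x^*)\le g(\bar x), \tag{4}$$

and *useful for $x^*$* otherwise. For every $x^*$ and every sequence of steps, the useful steps have total size at most a constant $\kappa\ge1$.

**(L3)** A step accesses $\bar x$ only through $\operatorname{plog}$ batches of sign tests of affine functions. A step made with given test outcomes is valid throughout the closure of the set of points giving those outcomes.

**(L4)** A step takes $O(m^{1-\gamma'})$ time, for a constant $\gamma'>0$, and changes $\operatorname{plog}$ words of the state. Updates may also trigger work on a cache shared by all copies of the state. This work totals $O(m)$ times the total size of the updates made.

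A step with positive gap $u(\bar x)-g(\bar x)$ is useful for $\bar x$ itself. Hence repeated steps of size $\epsilon_0$ at one point close the gap, and give $f(\bar x)$ and $\nabla f(\bar x)$ in time $O(m)$.

**Example.** For a nonnegative matrix $A$, the dual of projection onto the $\ell_{1,\infty}$ ball of radius $C$ is to minimize $C\theta+\sum_i f_i(\theta)$ over $0\le\theta\le\max_i\sum_jA_{ij}$, where

$$f_i(\theta)=\max_{0\le\mu\le\max_jA_{ij}}\Big\{-\theta\mu-\tfrac12\sum_j(A_{ij}-\mu)_+^2\Big\}.$$

Splitting a row at its median gives $f_i$ and $f_i'$ at one breakpoint. Repeated splits divide the $\theta$-axis into intervals. On the interval containing $\bar\theta$, a step reports the better end tangent and the chord, or the exact piece if no unresolved entries remain. It credits $\epsilon m$ to the interval, which is split once its credit reaches its number of entries.

Such a step is idle unless $\theta^*$ lies in the same closed interval. At most two intervals of depth $j$ contain $\theta^*$, and each has at most $2^{-j}m$ entries. This gives (L2), so $f_i$ is lazy.

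## 3. Lazy Refinement Method for Sums of Value Functions

### 3.1. Value Functions Are Lazy

Let $Q(x,y)$ be a quadratic that is strictly convex in $y\in\mathbb R^s$. For a nonempty finite set $G$ of affine functions of $y$, put

$$v_G(x)=\min_y\Big\{Q(x,y)+\max_{h\in G}h(y)\Big\}.$$

**Proposition 1** Let $|H|\le m$. (i) If $Q$ is jointly convex, then $f=v_H$ is lazy of size $m$. (ii) If $Q$ is affine in $x$ for each $y$, then $f=-v_H$ is lazy of size $m$.

Proof: Write $z=(y,\xi)$ and $\Phi(x,z)=Q(x,y)+\xi$, and regard $h$ as the constraint $\xi\ge h(y)$. The optimum $z_G(x)$ is unique, and $\nabla v_G(x)=\nabla_x\Phi(x,z_G(x))$. A *basis* is a set of at most $s+1$ independent tight constraints with the same optimum. Imposing a basis as equations gives a solution and multipliers that are affine in $x$. Its value is a quadratic, convex in case (i) and concave in case (ii).

*The tree.* View $H$ as $m$ points in coefficient space. Define a tree with root $H$ and depth $J=\lceil\log_2\log_2m\rceil$ by splitting every node with (T2), using a large constant $\rho$. It has $\operatorname{plog}$ nodes, and we take $1/\epsilon_0$ to exceed their number. The root's cell is a bounding box. For a node $B$, let $P_B$ be the closure of the intersection of its cell with those of its ancestors.

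Say that $z$ *cuts* $B$ if it satisfies some member of $B$ and violates some vertex of $P_B$. Then $z$ also cuts the parent of $B$, and the hyperplane $\{h:h(y)=\xi\}$ crosses the cell of $B$. For large $\rho$, the cut children of any node therefore hold at most $1/8$ of its members. Give a node of depth $j$ the price $\pi_B=2^j|B|$. For every $z$,

$$\sum_{B\text{ of depth }j,\ z\text{ cuts }B}\pi_B\le4^{-j}m. \tag{5}$$

*The state.* The tree is built on demand. The state records credits of nodes, and initially the *frontier* consists of the root. A node whose credit reaches its price leaves the frontier. If its depth is less than $J$, its children join the frontier. Otherwise it becomes *exposed*, and is partitioned by (T2) with $\rho=\sqrt{|B|}$. In both cases the work is $O(\pi_B)$, and the result is cached.

Let $G^-$ contain the members of exposed nodes and one representative of every node reached so far. Let $G^+$ contain the members of exposed nodes and the vertices of $P_B$ for all frontier nodes $B$. Then $v_{G^-}\le v_H\le v_{G^+}$, and both bounds tighten as the state advances.

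*A step.* Compute $z^\pm=z_{G^\pm}(\bar x)$, bases for them, and the associated quadratics $q^\pm$. Report $(g,u)=(q^-,q^+)$ in case (i) and $(-q^+,-q^-)$ in case (ii). This gives (L1). Then credit

- $\epsilon2^j\pi_B$ to every frontier node $B$ cut by $z^-$, where $j$ is its depth;
- $\epsilon m$ to every frontier node supplying a member of the basis of $G^+$.

By (5), the total credit is $O(\epsilon m)$.

*Property (L2).* Fix $z^*=z_H(x^*)$ and a basis $H^*$ for it. Suppose that $z^-$ satisfies $H^*$ and that $z^*$ satisfies the basis of $G^+$. We claim that the step is idle.

In case (i), the value function of a basis is convex and has the same tangent as the full value function. So $f(x^*)=\Phi(x^*,z^*)$ is at least the tangent of $u$ evaluated at $x^*$. Likewise, $g(\bar x)=\Phi(\bar x,z^-)$ is at least the tangent of $f$ at $x^*$ evaluated at $\bar x$. In case (ii), the inequalities (4) read $\Phi(x^*,z^-)\ge v_H(x^*)$ and $\Phi(\bar x,z^*)\ge v_{G^+}(\bar x)$, which hold by the definition of a basis.

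A useful step is therefore of one of two kinds.

1. The point $z^-$ violates some $h\in H^*$. Then $h$ lies in a frontier node cut by $z^-$. For a given $h$ and depth $j$, such steps have total size at most $2^{-j}+\epsilon_0$.
2. The point $z^*$ violates a basis member supplied by a frontier node $B$. Then $z^*$ cuts $B$. For a given $B$, such steps have total size at most $\pi_B/m+\epsilon_0$.

Summing, and applying (5) to $z^*$, gives a constant.

*Properties (L3) and (L4).* To solve $G=G^\pm$, start with a working set $W$ containing the non-exposed members of $G$ and one representative of each class of each exposed node. Solve $W$, add all classes whose cells are crossed by the hyperplane of the solution, and repeat. A solution other than $z_G(\bar x)$ violates a member of a fixed basis of $G$, and that member is then added. So $s+1$ additions suffice, and $|W|\le m^{1-\gamma/2}\operatorname{plog}$.

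Each $W$ is solved by Clarkson's (1995) reweighting method: solve a constant-size sample given by (T1), double the weights of the violated constraints, and repeat. This takes $O(\log m)$ iterations. Every test involving $\bar x$ concerns the sign of a slack or multiplier of a known basis, so it is affine.

Finally, optimality of a basis is a closed condition. A constraint violated at a boundary point is also violated nearby, so all credits needed there have been granted. The step is thus valid on the closure required by (L3). ■

### 3.2. Probes

We must choose which blocks to refine before $\bar x$ is known. A gap at $\bar x$ is a linear functional of the coefficients of $u-g$, so we make a choice that works for all functionals. The construction uses peeling, as in Agarwal et al. (2008).

**Lemma 1** Given $N$ vectors in $\mathbb R^p$ and an integer $1\le a\le N$, one can select $\Theta(a)$ of them in time $N\cdot\mathrm{poly}(N/a)$ with the following property. For every linear functional $\psi$ and every unselected $v$, at least $a/2$ selected vectors $v'$ satisfy $|\psi(v')|\ge|\psi(v)|/(2p^2)$. If $a=1$, this holds for selected $v$ too.

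Proof: A basis of maximum volume expresses every vector of a finite set with coefficients in $[-1,1]$. (If all the vectors are zero, use one of them.) For $a=1$, select such a basis. Otherwise, if $N\le4pa$, select everything.

In the remaining case take a sample $S$ from (T1) with $\eta=a/(4N)$, replicated so that $|S|\ge N/a$. Remove a maximum-volume basis from $S$, and repeat this $\lceil a|S|/N\rceil$ times in all. Let $\Pi$ be the set of $[-1,1]$-combinations of the last basis. It contains all unremoved sample points, so only $O(a)$ input vectors lie outside it. Select these. Divide every edge of $\Pi$ into $4p^2$ equal parts, and select $a$ vectors from each resulting piece, or all of them if it has fewer.

Let $\mu=\max_\Pi|\psi|$. Every removed basis contains a vector with $|\psi|\ge\mu/p^2$, so at least $3a/4$ input vectors have this property. If they are all selected, we are done. Otherwise one of them shares its piece with $a$ selected vectors, and $\psi$ varies by at most $\mu/(2p^2)$ on that piece. ■

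A *probe of weight* $\phi\le1/2$, where $1/\phi\le\operatorname{plog}$, uses the parameters

$$\epsilon=\phi\epsilon_0,\qquad a=\lceil\phi d\rceil,\qquad R=\lceil4\kappa d/(\epsilon_0a)\rceil,\qquad n=aR.$$

Thus $d/a\le R\le\operatorname{plog}$ and $n\epsilon=\Theta(\phi d)$. If $a>1$, then $R\ge2\kappa/\epsilon$.

During a probe, up to $d/m$ blocks may be *dropped* at arbitrary times. The steps of the surviving blocks must be valid throughout one simplex $\sigma\subseteq X$. Section 3.3 arranges both conditions. Let $I$ be the set of surviving blocks. For $i\in I$, let $t_i$ be its number of steps in the probe and $g_i,u_i$ its last report. A step $\alpha$ belongs to block $i(\alpha)$ and reports $g_\alpha,u_\alpha$.

**Algorithm 1** Probe of weight $\phi$

1. Give each block one step of size $\epsilon$, in rounds of at most $a$ blocks.
2. Perform $R$ further rounds. In each, represent a block that has made $t$ steps by its latest $(u-g)/t$. Apply Lemma 1, and give each selected block a step of size $\epsilon$.
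3. Partition the $\Theta(n)$ steps of surviving blocks into classes $C$, by applying (T2) with a large constant $\rho$ to the vectors $(u_\alpha-g_\alpha)/t_{i(\alpha)}$.
4. In each class find a deep point $\hat v_C$ of the vectors $v_\alpha=(u_\alpha-g_{i(\alpha)})/t_{i(\alpha)}$. Fix an integer $b=\Omega(n)$ such that, by (T1), every closed halfspace containing $\hat v_C$ contains at least $2b$ of the vectors of $C$.
5. Put $q=\sum_{i\in I}g_i+b\sum_C\hat v_C$ and $F_0=q_0+\sum_{i\notin I}f_i$. Find a minimizer $\bar x$ of $F_0+q$ over $\sigma$.
6. Return $\bar x$, the value $V=F_0(\bar x)+\sum_{i\in I}u_i(\bar x)$, and the set $Z=\{x:\nabla(F_0+q)(\bar x)^\top(x-\bar x)\ge0\}$.

Clearly $V\ge F(\bar x)$ and $Z\supseteq\sigma$. We call $Z$ a halfspace, allowing the whole space.

**Lemma 2** The quadratic $q$ is convex. Let $x^*$ minimize $F$ over $X$, and suppose $x^*\in Z$. Then either $V=F(x^*)$, or the probe's steps that are useful for $x^*$ have total size $\Omega(\phi d)$.

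Proof: Let $S$ contain $b$ steps from each class, and let $S_i$ be its steps in block $i$. Define

$$q_S=\sum_{i\in I}g_i+\sum_{\alpha\in S}v_\alpha=\sum_{i\in I}\Big[\Big(1-\frac{|S_i|}{t_i}\Big)g_i+\frac1{t_i}\sum_{\alpha\in S_i}u_\alpha\Big]. \tag{6}$$

Each bracket is a convex combination, so $q_S$ is convex. Given a direction, depth lets us choose $S$ so that the second derivative of $q$ in that direction is at least that of $q_S$. Hence $q$ is convex.

Put $w_\alpha=(u_\alpha-g_\alpha)(\bar x)\ge0$ and $\theta=\max_{i\in I}(u_i-g_i)(\bar x)/t_i$. We first prove that there is a constant $c_1\in(0,1)$ such that

$$\text{if }\theta>0,\text{ all steps of some class satisfy }w_\alpha/t_{i(\alpha)}\ge c_1\theta. \tag{7}$$

Consider the block attaining $\theta$. By (L1), its representing vector had value at least $\theta$ at $\bar x$ in every round. All its steps are thus useful for $\bar x$, so there are at most $\kappa/\epsilon$ of them. If $a>1$, it was therefore unselected in at least $R/2$ rounds.

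In either case, Lemma 1 gives at least $R/2$ rounds with at least $a/2$ selected blocks whose latest step, say their $t$-th, has $|w_\alpha|/t\ge\theta/(2p^2)$. Here $p$ is the dimension of the space of quadratics. These $n/4$ or more steps are distinct, because a selected block makes a new step.

Dropped blocks account for at most $(R+1)d/m=o(n)$ of them. Steps with $t\le c't_i$ account for $O(c'n)$. For a small constant $c'$, this leaves at least $c_1n$ steps with $w_\alpha/t_{i(\alpha)}\ge c_1\theta$. Choose $\rho$ in line 3 so that the classes crossed by any hyperplane hold fewer than $c_1n$ steps. Then one of these steps is in a class not crossed by the threshold hyperplane, which proves (7).

Now let $U$ be the number of steps useful for $x^*$. If $U\ge c_1b$, their total size is $\Omega(n\epsilon)=\Omega(\phi d)$. So assume $U<c_1b$, and write $\Delta=x^*-\bar x$. By depth, we can form $S$ from idle steps satisfying $\nabla v_\alpha(\bar x)^\top\Delta\ge\nabla\hat v_C(\bar x)^\top\Delta$. Apply (L1) and the first inequality of (4) to (6). Since $F_0$ is convex and $x^*\in Z$,

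$$F(x^*)\ge(F_0+q_S)(\bar x)+\nabla(F_0+q_S)(\bar x)^\top\Delta\ge F_0(\bar x)+q_S(\bar x). \tag{8}$$

If $\theta=0$, then $g_i(\bar x)=f_i(\bar x)=u_i(\bar x)$ for all $i\in I$. The right side of (8) is then at least $V$, so $V=F(x^*)$.

Suppose $\theta>0$, and put $\tau_i=f_i(x^*)-\nabla f_i(x^*)^\top\Delta$. Optimality of $x^*$ gives

$$F(x^*)\le F(x^*)-\nabla F(x^*)^\top\Delta\le F_0(\bar x)+\sum_{i\in I}\tau_i.$$

With (8), this yields $q_S(\bar x)\le\sum_{i\in I}\tau_i$.

On the other hand, the second inequality of (4) gives $u_\alpha(\bar x)-\tau_{i(\alpha)}\ge w_\alpha$ for $\alpha\in S$. Together with (L1), it gives $g_i(\bar x)\ge\tau_i$ for every block with an idle step. In any other block all $t_i$ steps are useful, and $g_i(\bar x)-\tau_i\ge g_i(\bar x)-u_i(\bar x)\ge-\theta t_i$. By (6) and (7),

$$q_S(\bar x)-\sum_{i\in I}\tau_i\ge c_1\theta b-\theta U>0,$$

a contradiction. ■

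### 3.3. Covering the Domain

By Lemma 2, it suffices to put $x^*$ in halfspaces of large total weight. As $x^*$ is unknown, we do this for every point.

The procedure $\mathrm{Cover}(Y,\phi)$ takes a $k$-dimensional section $Y$ of $X$ by an affine subspace. We keep a separate copy of the block states for each $k\in\{0,\dots,r\}$. For $k=0$, the procedure runs one probe of weight $\phi$ at the point $Y$.

For $k>0$, consider a tree of partial runs of lines 1 and 2 of the probe at an unknown point of $Y$. Each node has a region, and the root has region $Y$. The blocks in a round run in parallel, so a batch has at most $dm$ tests. Resolve a batch by $\lceil3\log_2m\rceil$ successive subdivisions from (T3), each forming one level of the tree. At most $d/m^2$ tests still change sign in the interior of a resulting region, and we drop their blocks. There are $\operatorname{plog}$ batches, so each branch drops at most $d/m$ blocks.

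A round needs at most $\ell\le\operatorname{plog}$ levels. Pad it to exactly $2\ell$ levels, the last $\ell$ without branching, and make its state updates at the last level. The tree then has depth $D=2\ell(R+\lceil d/a\rceil)$. By (L3), the surviving steps at a leaf are valid on its closed simplex. Extend every leaf by an infinite path of copies. Nodes are computed only when needed, and are then stored.

**Algorithm 2** $\mathrm{Cover}(Y,\phi)$ for $k>0$

1. Start at the root and make $3D$ moves. In each move, *query* the facet hyperplanes of the children's regions. Move to a child consistent with the answers. If there is none, move to the parent, or stay if at the root.
2. To query a hyperplane $H$ that splits $Y$, call $\mathrm{Cover}(Y\cap H,2\phi/D)$. Find an open side of $H$ on which every point of $Y$ receives weight at least $\phi/D$ from the returned halfspaces, and answer the *other* side. If $H$ does not split $Y$, answer the side containing $Y$.
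3. If the walk ends at depth at least $D$, finish the probe of that leaf, and adopt its states as the states for dimension $k$.
4. Return all finished probes, including those of the recursive calls.

**Lemma 3** The procedure is well defined. The returned probes have total weight $O(\phi)$, and every point of $Y$ lies in returned halfspaces of total weight at least $\phi$.

Proof: We use induction on $k$, the case $k=0$ being clear. There are $O(D)$ recursive calls of weight $2\phi/D$, which bounds the total weight.

Take two points of $Y$ on opposite open sides of $H$. Their segment meets $Y\cap H$ at a point receiving weight at least $2\phi/D$. Every halfspace containing this point contains an endpoint, so some endpoint receives at least $\phi/D$. Hence the side required in line 2 exists.

The halfspaces are closed, so it suffices to cover points $x\in Y$ lying on none of the finitely many facet hyperplanes of the tree. Call a move *wrong* if one of its answers is false for $x$. Each wrong move gives $x$ weight at least $\phi/D$, so $D$ wrong moves suffice.

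Otherwise, consider the tree distance to the node of depth $3D$ whose region contains $x$. It starts at $3D$. A wrong move increases it by at most one, and every other move decreases it by one. It therefore ends below $2D$. So the walk ends on the path below the leaf containing $x$, and that leaf's probe gives $x$ weight $\phi$. ■

### 3.4. Complexity Analysis

**Theorem 1** Let $r$ be fixed, and let $f_1,\dots,f_d$ be lazy of size $m$ with common constants. An exact minimizer of (3) over a simplex $X$ can be computed deterministically in $O(dm)$ operations. The data may be arbitrary real numbers.

Proof: Call $\mathrm{Cover}(X,1/2)$ a large constant number $K$ of times, keeping the states between calls. Output the point $\bar x$ of a probe with the least $V$.

By Lemma 3, a minimizer $x^*$ lies in halfspaces of total weight at least $K/2$. If no probe had $V=F(x^*)$, Lemma 2 would give useful steps of total size $\Omega(Kd)$. But for each block and dimension, the finished probes form a single sequence of steps. By (L2), the total useful size is at most $(r+1)\kappa d$. For large $K$, some probe therefore has $V=F(x^*)$. Since $V\ge F(\bar x)$ for every probe, the output is optimal.

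The calls to Cover have nesting depth at most $r$. Hence all reciprocal weights, and the total numbers of calls and moves, are at most $\operatorname{plog}$. A move costs $dm^{1-\gamma'}\operatorname{plog}$, apart from cache work. Line 2 finds its side by enumerating an arrangement of $\operatorname{plog}$ halfspaces. These costs sum to $O(dm)$.

Within one walk, distinct nodes at which updates occur are preceded by disjoint unbranched paths of length $\ell$. So at most $3D/\ell=O(R)$ rounds of updates are made, including those on abandoned branches. Their total size is $O(aR\epsilon)=O(\phi d)$, and their cache work is $O(\phi dm)$ by (L4). The weights of all calls sum to $O(1)$, so this also totals $O(dm)$.

Finally, line 5 of Algorithm 1 is an instance of (3) with at most $d/m$ lazy functions. We solve it recursively with fresh states, and evaluate those functions and their gradients at $\bar x$ in time $O(d)$. The running time satisfies

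$$\mathcal T(d)\le O(dm)+\operatorname{plog}\cdot\mathcal T(\lfloor d/m\rfloor),\qquad \mathcal T(0)=O(1),$$

so $\mathcal T(d)=O(dm)$. ■

With the example of Section 2, Theorem 1 recovers Condat's bound for the $\ell_{1,\infty}$ ball.

## 4. The Reduction for Two-Stage Programs

Problems (1) and (2) may have nonsmooth or infinite value functions. We apply Theorem 1 to a penalized problem and then recover an exact solution.

**Theorem 2** Fix $r$ and $s$. For problem (1) or (2) with integer data, a deterministic algorithm decides whether an optimal solution exists, and finds one if so, in $O(dm)$ arithmetic operations and comparisons.

Proof: Assume first that an optimal solution $v^*$ exists. In (1), give each block a copy $x_i$ of $x$ and put $z_i=(x_i,y_i)$. In (2), put $z_i=y_i$. Let $v$ collect all variables, let $\Psi(v)$ be the objective, and write $Ev=e$ for the equations $x_i=x$ or $\sum_iC_iy_i=c$. Let $\nu_i(z_i)\ge0$ be the largest violation of an inequality in block $i$. Let $v(\delta)$ be the unique minimizer of

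$$\Psi(v)+\delta\sum_i\|z_i\|^2+\delta^{-1}\Big(\|Ev-e\|^2+\sum_i\nu_i(z_i)\Big). \tag{9}$$

*Solving (9).* For (1), minimizing over each $z_i$ gives a sum of functions of type (i) in Proposition 1. For (2), substitute

$$\delta^{-1}\|Ev-e\|^2=\max_x\{x^\top(Ev-e)-\delta\|x\|^2/4\}$$

and exchange the minimum and maximum. This gives (3) with functions of type (ii). Once the optimal $x$ is known, each $z_i$ is the solution $z^+$ obtained by stepping at $x$ until the gap closes. So $v(\delta)$ costs $O(dm)$, given a simplex containing the optimal $x$.

*The limit.* Lagrange multipliers at $v^*$ give a constant $L$ such that $\Psi(v)\ge\Psi(v^*)-L(\|Ev-e\|+\sum_i\nu_i)$ for all $v$. Comparing (9) at $v(\delta)$ and $v^*$ shows, for $\delta\le1/(2L)$, that

$$\delta\sum_i\|z_i\|^2+\frac1{2\delta}\Big(\|Ev-e\|^2+\sum_i\nu_i\Big)\le\delta\Big(\sum_i\|z_i^*\|^2+\frac{L^2}2\Big)$$

at $v(\delta)$. Also $\Psi(v(\delta))\le\Psi(v^*)+O(\delta)$. Thus $v(\delta)$ is bounded as $\delta\to0$, and its limit points are optimal.

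*Choosing $\delta$.* Write the optimality conditions of (9) with epigraph variables and explicit slacks for the original inequalities. They form a linear system with complementarity, whose entries can be taken to be integer polynomials in $\delta$. For each row, add 2 to the sum of the absolute values of all its integer coefficients, including the right side. Let $\Gamma$ be the product of these numbers. It costs $O(dm)$ operations.

The coefficients of any minor have absolute sum at most $\Gamma$. A nonzero minor therefore equals its lowest-order term times $1+\eta$, with $|\eta|\le\Gamma\delta$, and has constant sign on $(0,1/(2\Gamma)]$. So one complementarity pattern and one basic solution serve this whole interval.

By Cramer's rule, each coordinate and slack of $v(\delta)$ is a ratio of minors, and it is bounded. Its limit is therefore zero or has absolute value in $[1/\Gamma,\Gamma]$, and it is within $4\Gamma^2\delta$ of that limit. Let $v_0=\lim_{\delta\to0} v(\delta)$. We take $\delta=\Gamma^{-10}$ and a simplex $X\supseteq[-\delta^{-2},\delta^{-2}]^r$. It contains the optimal $x$, which for (2) equals $2(Ev(\delta)-e)/\delta$.

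*Recovering a solution.* The inequalities tight at $v_0$ are exactly those with slack below $1/(2\Gamma)$ at $v(\delta)$. Impose them as equations, together with $Ev=e$, to get an affine space $\mathcal A$. Then $v_0$ minimizes $\Psi$ on $\mathcal A$.

Find any minimizer $v_1$ on $\mathcal A$. Project $v(\delta)$ onto the set of all minimizers, $\{v\in\mathcal A:\nabla\Psi(v)=\nabla\Psi(v_1)\}$. The projection is within $4\Gamma^3\delta$ of $v_0$, so its slacks differ from those of $v_0$ by less than $1/\Gamma$. It is therefore feasible and optimal.

After dependent equations are removed within blocks, both computations are consistent linear systems with $d$ diagonal blocks and one border, all of constant size. Eliminate the blocks one at a time, keeping a basis of the resulting equations on the border and a basis of the free columns. This takes $O(d)$ operations.

*Existence.* Feasibility is decided by minimizing the total violation. A feasible convex quadratic program lacks a minimizer exactly when some recession direction in the kernel of the Hessian has negative cost. We search for such a direction in the unit box. Both tests are linear programs of the same form, with bounded dimensions, and both have optimal solutions. ■

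## 5. A Lower Bound for Three Stages

Fix a constant $c$. A *$c$-local algorithm* may *read* a constraint, learning its coefficients. It may also *test* the sign of a polynomial of degree at most $c$ in the coefficients of at most $c$ constraints. The polynomial may depend arbitrarily on everything learned so far. Randomization and all other computation are free. The model is meant to capture sampling and prune-and-search methods, which compute freely with few constraints and classify the rest. It does not cover all real-RAM algorithms.

**Theorem 3** For every $c$ there is $\beta>0$ with the following property. For infinitely many $N$, there is a distribution on three-stage linear programs, with $N$ constraints and at most three variables per node of the scenario tree, on which every $c$-local algorithm making at most $\beta N$ reads and $\beta N\log\log N$ tests finds an optimal solution with probability less than $1/2$.

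The construction hides $T$ messages, each pointing to one constraint in every other block. This resembles the pointer functions of Göös et al. (2015).

### 5.1. The Programs

Let $T$ be a large power of two, and put $d=T^3$, $K=T^6$, $E=dK$ and $m=2^{T^5}$. The leaves are the pairs $(i,l)\in[d]\times[K]$. We minimize

$$G_0(x)+\sum_{i,l}\big[G_{il}(x,y_i,w_{il})+\psi_{il}(w_{il})\big], \tag{10}$$

where each function is a maximum of $O(m)$ affine functions. With epigraph variables, this is a three-stage program with $N=\Theta(Em)$, so $\log\log N=\Theta(\log T)$.

An *option* is a tuple $(n,j,l_1,\dots,l_d)\in[T]\times[d]\times[K]^d$. Its *code* $\xi$ is $(n-1)/T$ plus an offset in $[0,1/T)$ that identifies $(j,l_1,\dots,l_d)$. A *history* $\omega$ is a sequence of $T$ options in which the values of $j$ are distinct, as are the values of $l_i$ for each $i$. There are at most $m$ histories.

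In round $t$ of a history, a leaf $(i,l)$ is *retired* if an earlier option had $j=i$ or $l_i=l$. Otherwise the current option assigns it one of the last four roles below. The parameters $\rho>0$ and then $\zeta>0$ are chosen sufficiently small.

| Role | Condition | $(u,v)$ | $\chi$ | $\lambda$ |
|---|---|---|---|---|
| retired | | | $0$ | $\rho\xi$ |
| skip | $i\ne j,\ l\ne l_i$ | | $-3$ | $\rho\xi$ |
| needle | $i\ne j,\ l=l_i$ | $(0,3K)$ | $3(K-t)$ | $\rho\xi$ |
| blank | $i=j,\ l\ne l_j$ | $(2,0)$ | $0$ | $\rho\xi$ |
| message | $i=j,\ l=l_j$ | $(1+E\rho\xi,\,1-E\rho\xi)$ | $0$ | $-E\rho\xi$ |

Put $(w,\sigma)=(0,0)$ in the first two rows and $(w,\sigma)=(\zeta+u,\zeta+v)$ in the others. Using the values of round $t$ in the $t$-th term, define for each leaf

$$P_\omega=\sum_t\zeta^{4t}\big(\rho\xi,\ \mathbf 1[i=j],\ w\big),\qquad S_\omega=\sum_t\zeta^{4t}(\lambda,\ \chi,\ -\sigma).$$

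The first coordinate $x_\omega$ of $P_\omega$ determines $\omega$ when $\zeta$ is small.

**Lemma 4** For each leaf there is a maximum $G_{il}$ of at most $m$ affine functions with $S_\omega\in\partial G_{il}(P_\omega)$ for all $\omega$.

Proof: By the characterization of cyclic monotonicity (Rockafellar, 1966), it suffices to show $\sum_kS_{\omega_k}^\top(P_{\omega_{k+1}}-P_{\omega_k})\le0$ for each of the finitely many cycles of distinct histories. Let $t$ be the first round in which they do not all agree. The sum equals $\zeta^{8t}(\Sigma+O(\zeta))$, where $\Sigma$ is the same cyclic sum for round $t$ alone at $\zeta=0$. We show $\Sigma<0$.

Put $\Xi=\frac12\sum_k(\xi_{k+1}-\xi_k)^2>0$. If the leaf is retired, is always blank, or is always a skip or needle, then $\Sigma=-\rho^2\Xi$. If it is always the message, then $\Sigma=-(E^2-E)\rho^2\Xi$.

Otherwise set $\rho=0$. The cycle visits at least two of the $(y,w)$-points $(0,0)$, $(1,2)$, $(1,1)$. Give them potentials $0$, $-2$, $-3/2$. By the table, each term for a move between different points is strictly less than the change in potential. So $\Sigma<0$ at $\rho=0$, and hence for small $\rho$. ■

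Let $G_0$ be the piecewise linear interpolant of $x^2/2$ at $\pm1$ and all $x_\omega$. The *line of scale $\delta$ and shape $(u,v)$* is

$$w\mapsto\delta\zeta w-\delta^2\zeta^2/2+\delta v(w-\delta\zeta-\delta u).$$

All scales will be even powers of $\zeta$. Let $\psi_{il}$ be the maximum of zero, the $T$ lines of blank shape and scales $\zeta^{4t}$, and $m$ *hidden* lines of needle or message shape.

An instance *plants* $\omega$ if, for each $t$, block $i$ has exactly one hidden line of scale $\zeta^{4t}$, located in the leaf $(i,l_i)$ of round $t$. It must have that round's message shape if $i=j$, and needle shape otherwise.

**Lemma 5** If an instance plants $\omega$, every optimal solution of (10) has $x=x_\omega$.

Proof: At $w=\delta(\zeta+u)$, a line of scale $\delta$ has slope $\delta(\zeta+v)$ and value $\delta^2\zeta(\zeta/2+u)>0$. Lines of larger scale are negative there. Lines of smaller scale are at most $4K\zeta^2\delta^2(\zeta+u)$, which is less for small $\zeta$. The blank line of the same scale has the same value. At $w=0$, all lines are negative.

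A leaf has nonzero $(w,\sigma)$ in at most one round. Hence $\psi_{il}$ has a subgradient cancelling the last coordinate of $S_\omega$. In each round, the values of $\chi$ sum to zero in every block, and the values of $\lambda$ sum to $-\rho\xi$. The slope $x_\omega\in\partial G_0(x_\omega)$ thus makes the total subgradient zero. It lies in the interior of $\partial G_0(x_\omega)$, so any change of $x$ increases the objective. ■

### 5.2. Proof of Theorem 3

*The distribution.* In every leaf, half of the hidden lines have needle shape and half have message shape. Each gets independent uniform labels $(J,n)\in[T]^2$. An unmarked line has scale $\zeta^{4J+2}$ and uses $\xi=(n-1)/T$.

For each $t$, choose $j_t\in[d]$ uniformly. Among the lines with $J=t$, mark a random message line in block $j_t$ and a random needle line in every other block. Marked lines get scale $\zeta^{4t}$. Their leaves, $j_t$, and the message line's label $n$ define an option, whose code the message line uses.

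With probability $1-o(1)$, every leaf has between $m/(4T)$ and $3m/(4T)$ lines of each shape and each value of $J$. Given this, the options fail to form a history with probability $O(T^2/d+dT^2/K)=o(1)$. By Lemma 5, a successful algorithm then finds every $j_t$.

*Replacing tests by reads.* The coefficients of a line are polynomials of bounded degree in $(\delta,\xi)$. Leading bits of $J-1$ and $n-1$ confine $(\delta,\xi)$ to a rectangle. To answer a test, repeat the following until its sign is constant on the product of the rectangles: uncover $k_0$ more bits of both labels of each unread line involved, and read any such line with fewer than $k_0$ bits left.

The zero set of a nonzero polynomial of bounded degree meets an $O(1/h)$ fraction of the boxes in an $h\times\cdots\times h$ grid. This follows by induction on the dimension. Only $O(1)$ components lie inside single boxes, the others meet grid hyperplanes, and the polynomial vanishes identically on only $O(1)$ of those.

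Fix the marked positions and offsets, and let the labels be independent. For a large constant $k_0$, each repetition that reads nothing ends the test with conditional probability at least $1/2$. So $\tau=\beta N\log\log N$ tests take $O(\tau)$ repetitions, except with probability $e^{-\tau}$. There are only $e^{o(N)}$ choices of positions and offsets, so a union bound gives the same conclusion for our distribution.

This simulation reads a line only after $\Omega(\log T)$ repetitions involving it. With probability $1-o(1)$, the total number of reads is thus at most $Q=O(\beta N)$.

*Few reads do not suffice.* Reveal all labels for free. Each block has at least $n_0=Km/(4T)$ lines of each shape and each $J$. Put $q=2Q/T=O(\beta dn_0)$. For at least half of the rounds $t$, at most $q$ lines with $J=t$ are read.

Fix $t$, the random choices of the algorithm, and the marks of the other rounds. Run the simulation with a marked needle in every block and no message for round $t$, stopping if it exceeds $q$ reads with $J=t$. Each of the first $n_0/2$ such reads in a block finds its needle with probability at most $2/n_0$, and at most $2q/n_0$ blocks receive more reads. So at most $4q/n_0$ needles are found in expectation.

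Now choose $j_t$, unmark its needle, and mark a message line. The run changes only if it had read one of these two lines, which has probability at most $5q/(dn_0)$. The unchanged run names $j_t$ with probability at most $1/d$. Averaging over $t$, the success probability is at most

$$2\Big(\frac{5q}{dn_0}+\frac1d\Big)+o(1)=O(\beta)+o(1),$$

which is below $1/2$ for small $\beta$. ■

## 6. Conclusion

For fixed block and linking dimensions and integer data, a two-stage linear or convex quadratic program can be solved in $O(dm)$ operations, the same order as solving its $d$ blocks once. In the local-test model, linear time is impossible with a third stage. The constants in our algorithm are large, and we have not implemented it. It remains open whether $dm$ can be replaced by the total number of constraints when block sizes are very unequal, and whether linking variables and linking constraints can be allowed together.
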